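\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
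\newcommand{\jo}{\langle\omega\rangle}

\begin{document}

\title{The Critical Contrast for Toeplitz Preconditioning of One-Side Space
Fractional Diffusion Equations with Discontinuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the Toeplitz preconditioner of Lin, Lyu, Ng, Sun and Vong for the
two-dimensional one-side space fractional diffusion equation of orders
$\alpha,\beta\in(1,2)$ is studied for diffusion coefficients $d,e$ that are
neither proportional nor continuous. Suppose that the pair $(d,e)$ takes two
positive values, and let $\kappa\geq1$ be the ratio between the two values of
$d/e$. The condition number of the right-preconditioned matrix is proven to be
bounded independently of the step-sizes, for every arrangement of the two
values, if and only if
\[
\alpha+\beta\geq3\qquad\text{or}\qquad
\kappa<\tan^2\frac{(\alpha+\beta-1)\pi}{4}.
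\]
In this case GMRES converges at a rate independent of the step-sizes and of the
arrangement. Otherwise there is a fixed arrangement for which the condition
number tends to infinity and worst-case GMRES stagnates as the mesh ratios grow.
For $\alpha=\beta$ and $\kappa$ strictly above the threshold, one suitably
oriented straight interface makes the condition number grow at least
algebraically. The same threshold is sharp for arbitrary coefficients with
prescribed positive upper and lower bounds when $\alpha+\beta\leq2.59$. For the
steady-state problem it is sharp for all orders and all bounded, uniformly
positive coefficients.

\medskip
\noindent\textbf{Keywords} one-side space-fractional diffusion equation $\cdot$
discontinuous diffusion coefficients $\cdot$ Toeplitz preconditioner $\cdot$
condition number $\cdot$ GMRES

\smallskip
\noindent\textbf{Mathematics Subject Classification} 35R11 $\cdot$ 65F08 $\cdot$
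65F10 $\cdot$ 65M06
\end{abstract}

\section{Introduction}

This paper is concerned with the linear systems that arise from the
two-dimensional one-side space fractional diffusion equation (OSFDE)
\begin{equation}\label{fde}
\frac{\partial u}{\partial t}
=d(x,y)\,{}_{x_L}D_x^{\alpha}u+e(x,y)\,{}_{y_L}D_y^{\beta}u+f,
\qquad (x,y)\in\Omega,\quad t\in(0,T],
\end{equation}
with zero boundary values and given initial values. Here
$\Omega=(x_L,x_R)\times(y_L,y_R)$, $\alpha,\beta\in(1,2)$, the coefficients
$d,e$ lie between two positive constants, and
\[
{}_{x_L}D_x^{\alpha}u(x,y,t)=\frac{1}{\Gamma(2-\alpha)}
\frac{\partial^2}{\partial x^2}\int_{x_L}^x\frac{u(\xi,y,t)}{(x-\xi)^{\alpha-1}}\,d\xi
\]
is the Riemann--Liouville (RL) derivative. The derivative in $y$ is defined
likewise.

Lin, Lyu, Ng, Sun and Vong \cite{LLNSV} discretized \eqref{fde} by the
Crank--Nicolson method and the weighted-and-shifted Gr\"unwald difference (WSGD)
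formula of \cite{TZD}. They preconditioned the resulting matrix $\bA$ by the
two-level Toeplitz matrix $\bP$ in which $d$ and $e$ are replaced by their means.
Their Theorem 3.3 bounds $\cond(\bA\bP^{-1})$ independently of the step-sizes
when $d$ and $e$ are constant multiples of one function, which has small
oscillation and is convex or concave in each variable. The coefficients in their
two-dimensional experiment are not proportional. This suggests the question
studied here: \emph{how far from proportional can $d$ and $e$ be before the
preconditioner fails?}

Several preconditioners for related equations have been analyzed since then. In
\cite{LinNg}, a sine transform preconditioner for the Riesz equation is shown to
give a mesh-independent GMRES rate with two unrelated coefficients, provided that
they are partially Lipschitz continuous and the time step is small. In
\cite{She}, no smoothness is needed, but the derivatives are again of Riesz type,
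and the only variable coefficient multiplies the time derivative, which is the
proportional case. For RL derivatives, mesh-independent convergence is proven in
\cite{LiHon} for the multilevel Toeplitz systems of constant coefficients, and
asymptotic spectral distributions are obtained in \cite{Khan} for $d=e$ smooth.
To our knowledge, no mesh-independent bound has been published for \eqref{fde}
when $d/e$ has jumps, and no obstruction to such a bound has been identified.

We show that there is an obstruction and locate it exactly. Let $m_1=(d_1,e_1)$
and $m_2=(d_2,e_2)$ be points of $(0,\infty)^2$, numbered so that
$d_1/e_1\geq d_2/e_2$. Define their \emph{contrast} $\kappa$ and the
\emph{critical contrast} $\kappa_*$ by
\begin{equation}\label{kappa}
\kappa=\frac{d_1e_2}{d_2e_1},\qquad
\kappa_*=\begin{cases}
\tan^2\dfrac{(\alpha+\beta-1)\pi}{4},&\alpha+\beta<3,\\[1mm]
\infty,&\alpha+\beta\geq3.
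\end{cases}
\end{equation}
A \emph{two-phase medium} is a pair of functions $(d,e)$ with values in
$\{m_1,m_2\}$. If $\kappa<\kappa_*$, the condition number and the GMRES iteration
count are bounded uniformly over all meshes and all two-phase media. The same
holds for bounded coefficients with values in an explicit convex region that
contains $m_1$ and $m_2$ (Theorem~\ref{positive}). If $\kappa\geq\kappa_*$, both
bounds fail for one fixed two-phase medium (Theorem~\ref{negative}). When
$\alpha=\beta$ and $\kappa>\kappa_*$, a single straight interface makes the
condition number unbounded (Theorem~\ref{straight}). Since $\kappa_*\to1$ as
$\alpha+\beta\to2$, small jumps can cause the failure at low orders, whereas no
two-phase medium can cause it when $\alpha+\beta\geq3$.

The upper bounds are obtained by testing the equation against a
constant-coefficient operator applied to the solution, as in the classical theory
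of planar elliptic equations in non-divergence form \cite{Talenti}. That theory
uses $\int u_{xx}u_{yy}\geq0$. The fractional analogue is false for
$\alpha+\beta<3$, and we replace it by an angle estimate for the finite
non-normal Toeplitz matrices. The counterexample is built from successively
faster oscillations. This idea is borrowed from the martingale lower bounds for
Fourier multipliers in \cite{Bourgain,GMS} and from the laminates in \cite{AFS};
our iteration is a walk on spheres \cite{Muller}. The straight interface is
treated by Wiener--Hopf factorization, a standard method for which we refer to
\cite{Eskin}.

The remaining sections are arranged as follows. Section~\ref{below} recalls the
discretization and proves the bounds below the critical contrast.
Section~\ref{above} proves their failure at and above it. Section~\ref{examples}
applies the results to concrete coefficients, and Section~\ref{conclusion} lists
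what is left open.

\section{The Discrete OSFDE and Its Preconditioning below the Critical
Contrast}\label{below}

For positive integers $N,M_1,M_2$, put $\tau=T/N$, $h_1=(x_R-x_L)/(M_1+1)$ and
$h_2=(y_R-y_L)/(M_2+1)$. The grid points are $(x_L+ih_1,y_L+jh_2)$ with
$1\leq i\leq M_1$ and $1\leq j\leq M_2$, ordered with $i$ running first. The WSGD
weights are given by
\[
\sum_{k\geq0}w_k^{(\alpha)}z^k=\Big(\frac\alpha2+\frac{2-\alpha}2z\Big)(1-z)^\alpha,
\qquad w_k^{(\alpha)}=0\quad(k<0).
\]
They are absolutely summable, and $w_1^{(\alpha)}=-(\alpha-1)(\alpha+2)/2<0$. Let
$G_\alpha=[w^{(\alpha)}_{i-j+1}]_{i,j=1}^{M_1}$,
$G_\beta=[w^{(\beta)}_{i-j+1}]_{i,j=1}^{M_2}$ and
\[
\eta_x=\frac{\tau}{2h_1^\alpha},\quad \eta_y=\frac{\tau}{2h_2^\beta},\quad
B_x=-\eta_x(I\otimes G_\alpha),\quad B_y=-\eta_y(G_\beta\otimes I).
\]
Let $D,E$ be the diagonal matrices of the grid values of $d,e$, and let
$\bar d,\bar e$ be the means of these values. The system matrix and the
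preconditioner of \cite{LLNSV}, and the preconditioned matrix, are
\begin{equation}\label{AP}
\bA=I+DB_x+EB_y,\qquad \bP=I+\bar dB_x+\bar eB_y,\qquad \bK=\bA\bP^{-1}.
\end{equation}

\noindent\emph{Some general notations:}
\begin{itemize}
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\sigma_{\min}$
is the smallest singular value, and
$\cond(\bK)=\|\bK\|/\sigma_{\min}(\bK)\in[1,\infty]$.
\item $\br_k$ is the $k$-th GMRES residual for $\bK$. It is the shortest vector
$p(\bK)\br_0$, where $p$ is a real polynomial with $\deg p\leq k$ and $p(0)=1$.
\item $c$ and $C$ are positive constants independent of $\tau,h_1,h_2$, and
$a\asymp b$ means $cb\leq a\leq Cb$.
\item $\theta_\alpha=(2-\alpha)\pi/2$ and
$\varsigma=\max\{0,-\cos(\theta_\alpha+\theta_\beta)\}\in[0,1)$.
\end{itemize}
If $\alpha+\beta\geq3$, then $\varsigma=0$. Otherwise
$\varsigma=\sin\frac{(\alpha+\beta-1)\pi}2=2\sqrt{\kappa_*}/(\kappa_*+1)$. Hence
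in both cases
\begin{equation}\label{gamma}
\gamma:=1-\varsigma\,\frac{\kappa+1}{2\sqrt\kappa}>0
\quad\Longleftrightarrow\quad\kappa<\kappa_*.
\end{equation}

\subsection{An estimate on the angle between $B_x\bu$ and $B_y\bu$}

The generating function of $G_\alpha$ is
\[
g(\alpha,t)=\sum_{k\geq0}w_k^{(\alpha)}\ee^{-\ii(k-1)t}
=\Big(\frac\alpha2\ee^{\ii t}+\frac{2-\alpha}2\Big)(1-\ee^{-\ii t})^\alpha .
\]
The sector property in the next lemma is due to Vong and Lyu \cite{VongLyu}; see
also \cite[Lemma 2.4]{LLNSV}. A short proof is included.

\begin{lemma}\label{symbol}
For $0<|t|\leq\pi$, we have $|\arg(-g(\alpha,t))|\leq\theta_\alpha$ and
$\Re[-g(\alpha,t)]\geq c|t|^\alpha$. For all real $t$,
\begin{equation}\label{gbounds}
|g(\alpha,t)-(\ii t)^\alpha|\leq C|t|^{\alpha+1},\qquad
|\partial_tg(\alpha,t)|\leq C|t|^{\alpha-1}.
\end{equation}
For every complex vector $v\neq0$, the number $-v^*G_\alpha v$ is nonzero and has
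argument in $[-\theta_\alpha,\theta_\alpha]$.
\end{lemma}
\begin{proof}
For $0<t<\pi$,
\[
\arg(-g(\alpha,t))=-\theta_\alpha
+\arctan\Big((\alpha-1)\tan\frac t2\Big)-\frac{(\alpha-1)t}2 .
\]
This function increases from $-\theta_\alpha$ to $0$. Negative $t$ are covered by
conjugation. Since $|g(\alpha,t)|\geq(\alpha-1)|2\sin(t/2)|^\alpha$, the bound on
the real part follows. The estimates \eqref{gbounds} follow from the formula for
$g$ when $|t|\leq1$, and from the boundedness of $g$ and $\partial_tg$ when
$|t|\geq1$. Finally,
$v^*G_\alpha v=\frac1{2\pi}\int_{-\pi}^{\pi}g(\alpha,t)|\sum_kv_k\ee^{-\ii kt}|^2dt$.
\end{proof}

The following estimate is the source of the number $\kappa_*$. Its proof uses the
localization of the eigenvalues of a product by the fields of values of the
factors, as in \cite{Williams}.

\begin{theorem}\label{angle}
For every mesh and every $\bu\in\R^{M_1M_2}$,
\[
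\langle B_x\bu,B_y\bu\rangle\geq-\varsigma\,\|B_x\bu\|\,\|B_y\bu\|.
\]
\end{theorem}
\begin{proof}
Arrange $\bu$ as an $M_1\times M_2$ matrix $U$, and put $S_1=-\eta_xG_\alpha$ and
$S_2=-\eta_yG_\beta$. Then $B_x\bu$ and $B_y\bu$ correspond to $S_1U$ and
$US_2^T$. Their inner product is the trace of
\[
Z=(US_2^T)^T(S_1U)=S_2\,U^TS_1U .
\]
Let $Zv=\lambda v$ with $v\neq0$ and $\lambda\neq0$, and put $w=U^TS_1Uv$. Then
$S_2w=\lambda v$, so $w\neq0$ and
\[
0\neq w^*S_2w=\lambda\,w^*v=\lambda\,\overline{(Uv)^*S_1(Uv)} .
\]
Lemma~\ref{symbol} gives $|\arg\lambda|\leq\theta_\alpha+\theta_\beta<\pi$. Thus
every eigenvalue of $Z$ satisfies $\Re\lambda\geq-\varsigma|\lambda|$.

Let $q_1,\dots,q_{M_2}$ be an orthonormal basis in which $Z$ is triangular. The
eigenvalues are $\lambda_k=(US_2^Tq_k)^*(S_1Uq_k)$. By the Cauchy--Schwarz
inequality, $\sum_k|\lambda_k|$ is at most the product of the Frobenius norms of
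$S_1U$ and $US_2^T$. Therefore
\[
\operatorname{tr}Z\geq-\varsigma\sum_k|\lambda_k|
\geq-\varsigma\|B_x\bu\|\,\|B_y\bu\|. \qedhere
\]
\end{proof}

Define $\|\bu\|_B^2=\|\bu\|^2+\|B_x\bu\|^2+\|B_y\bu\|^2$.

\begin{lemma}\label{reduction}
Assume $\Lambda^{-1}\leq d,e\leq\Lambda$. Then, with constants depending only on
$\alpha,\beta,\Lambda$,
\[
\|\bP\bu\|\asymp\|\bu\|_B,\qquad \|\bK\|\asymp1,\qquad
\cond(\bK)\asymp\frac1{\sigma_{\min}(\bK)}
\asymp\sup_{\bu\neq0}\frac{\|\bu\|_B}{\|\bA\bu\|}.
\]
The vectors may be taken real or complex.
\end{lemma}
\begin{proof}
All the matrices are real, so it suffices to consider real vectors. Clearly
$\|\bA\bu\|+\|\bP\bu\|\leq C\|\bu\|_B$. Lemma~\ref{symbol} gives
$\langle B_x\bu,\bu\rangle\geq0$ and $\langle B_y\bu,\bu\rangle\geq0$. Together
with Theorem~\ref{angle}, this yields
\[
\|\bP\bu\|^2\geq\|\bu\|^2
+(1-\varsigma)\big(\bar d^{\,2}\|B_x\bu\|^2+\bar e^{\,2}\|B_y\bu\|^2\big).
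\]
So $\bP$ is invertible, $\|\bP\bu\|\asymp\|\bu\|_B$, and $\|\bK\|\leq C$. The
diagonal entries of $\bA$ are at least $c(1+\eta_x+\eta_y)$, while
$\|\bP\|\leq C(1+\eta_x+\eta_y)$. Hence $\|\bK\|\geq\|\bA\|/\|\bP\|\geq c$. The
last assertion follows from
$\sigma_{\min}(\bK)=\min_{\bu\neq0}\|\bA\bu\|/\|\bP\bu\|$.
\end{proof}

\subsection{Condition number and convergence of GMRES}

We introduce the region
\[
\cR(m_1,m_2)=\{sm_1+tm_2:\ s,t\geq0,\ (s+t-1)^2\leq4st\}.
\]
The conditions on $s,t$ say that the quadratic form $sa^2+(s+t-1)ab+tb^2$ is
positive semidefinite. Hence $\cR(m_1,m_2)$ is convex. It contains the segment
from $m_1$ to $m_2$, so every two-phase medium is admissible in the next theorem.

A bound on the condition number does not by itself control GMRES \cite{NRT}. We
therefore prove the two conclusions separately, using a contour integral bound as
in \cite{NRT} for the second.

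\begin{theorem}\label{positive}
Assume
\begin{description}
\item[(i)] the contrast of $m_1,m_2$ satisfies $\kappa<\kappa_*$,
\item[(ii)] $(d(x,y),e(x,y))\in\cR(m_1,m_2)$ for every $(x,y)\in\Omega$,
\item[(iii)] $d,e,d_1,d_2,e_1,e_2$ all lie in $[\Lambda^{-1},\Lambda]$.
\end{description}
Then, for all $N,M_1,M_2\geq1$, all $\br_0$ and all $k\geq0$,
\[
\cond(\bA\bP^{-1})\leq\frac{C}{\gamma},\qquad
\|\br_k\|\leq2^{-\lfloor k/k_0\rfloor}\|\br_0\|.
\]
Here $\gamma$ is given by \eqref{gamma}, $C$ depends only on
$\alpha,\beta,\Lambda$, and $k_0$ depends only on $\alpha,\beta,\Lambda,\gamma$.
\end{theorem}
\begin{proof}
For real $\bu$, put $\bv_j=d_jB_x\bu+e_jB_y\bu$. Consider a grid point at which
$(d,e)=sm_1+tm_2$, with $s,t$ as in the definition of $\cR$. If $a,b$ are the
entries of $\bv_1,\bv_2$ at this point, then the entry of $(DB_x+EB_y)\bu$ is
$sa+tb$, and
\[
(sa+tb)(a+b)-ab=sa^2+(s+t-1)ab+tb^2\geq0 .
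\]
Sum over the grid. Since
$d_1e_2+d_2e_1=\frac{\kappa+1}{\sqrt\kappa}\sqrt{d_1d_2e_1e_2}$,
Theorem~\ref{angle} gives
\begin{equation}\label{test}
\langle(DB_x+EB_y)\bu,\bv_1+\bv_2\rangle\geq\langle\bv_1,\bv_2\rangle
\geq\gamma\big(d_1d_2\|B_x\bu\|^2+e_1e_2\|B_y\bu\|^2\big).
\end{equation}
As $\langle\bu,\bv_1+\bv_2\rangle\geq0$, the left side is at most
$\|\bA\bu\|\,\|\bv_1+\bv_2\|$. It follows that
$\|B_x\bu\|+\|B_y\bu\|\leq C\gamma^{-1}\|\bA\bu\|$. Writing
$\bu=\bA\bu-DB_x\bu-EB_y\bu$, we obtain
\begin{equation}\label{apriori}
\|\bu\|_B\leq C\gamma^{-1}\|\bA\bu\|.
\end{equation}
The first conclusion now follows from Lemma~\ref{reduction}.

For $\lambda\geq0$, the matrix $(\bA+\lambda\bP)/(1+\lambda)$ has the same form as
$\bA$. By convexity its coefficients satisfy (ii) and (iii), so \eqref{apriori}
applies to it. Thus there is $L\geq1$, depending only on
$\alpha,\beta,\Lambda,\gamma$, such that
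\[
\|\bK\|\leq L,\qquad \|(\bK+\lambda I)^{-1}\|\leq L\quad(\lambda\geq0).
\]
Consider the keyhole region
\[
\Delta=\{z\in\mathbb C:\ |z|\leq2L,\ \operatorname{dist}(z,(-\infty,0])\geq1/(2L)\}.
\]
Neumann series show that $\|(zI-\bK)^{-1}\|\leq2L$ outside the interior of
$\Delta$. Hence, for every polynomial $p$, Cauchy's formula gives
$\|p(\bK)\|\leq\pi^{-1}L\,|\partial\Delta|\max_\Delta|p|$.

The set $\Delta$ has connected complement and does not contain $0$. By Runge's
theorem, $1/z$ is a uniform limit of polynomials $q$ on $\Delta$. So there is a
polynomial $p(z)=1-zq(z)$, depending only on $L$, with $\|p(\bK)\|\leq1/2$. Since
$\bK$ is real, we may replace the coefficients of $p$ by their real parts. The
second conclusion follows with $k_0=\deg p$ by taking powers of $p$.
\end{proof}

\begin{remark}
Let $(d,e)=a(x,y)(\nu_1,\nu_2)$ with constants $\nu_1,\nu_2>0$, where $a$ lies
between two positive constants. Theorem~\ref{positive} applies with
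$m_1=m_2=(\inf a)(\nu_1,\nu_2)$ and $s=t\geq1/2$. Thus the convexity and
small-oscillation assumptions of \cite[Theorem 3.3]{LLNSV} are not needed for a
uniform bound.
\end{remark}

\subsection{Piecewise continuous coefficients}

For small time steps, only the contrast across the interface enters the bound on
the condition number.

\begin{theorem}\label{local}
Assume
\begin{description}
\item[(i)] $\Omega$ is the disjoint union of two sets $\Omega_1,\Omega_2$, and
$(d,e)=m_j(z)$ for $z\in\Omega_j$, where
$m_1,m_2:\overline\Omega\to(0,\infty)^2$ are continuous,
\item[(ii)] the contrast of $m_1(z),m_2(z)$ is less than $\kappa_*$ for every
$z\in\overline{\Omega}_1\cap\overline{\Omega}_2$.
\end{description}
Then there are $\tau_0,C>0$, depending on the coefficients, such that
$\cond(\bA\bP^{-1})\leq C$ for all $\tau\leq\tau_0$ and all $M_1,M_2\geq1$.
\end{theorem}
\begin{proof}
Any two points of contrast less than $\kappa_*$ lie in the interior of a region
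$\cR(m_1',m_2')$ with $m_1',m_2'$ of contrast less than $\kappa_*$. Indeed, if the
points are not parallel, prolong the segment between them slightly at both ends.
If they are parallel, choose nonparallel $m_1',m_2'$ close to each other whose
midpoint is the shorter of the two.

By compactness, $\overline\Omega$ is therefore covered by finitely many open sets
$O_l$, on each of which $(d,e)$ takes values in one such region. Let $\bA_l$ have
the coefficients $(d,e)$ on $O_l$ and the corresponding $m_1'$ elsewhere. Then
\eqref{apriori} holds for $\bA_l$. Choose $\chi_l\in C_c^\infty(O_l)$ with
$\sum_l\chi_l=1$ on $\overline\Omega$, and identify functions with diagonal
matrices. Note that $\chi_l\bA_l=\chi_l\bA$.

For a plane wave $\phi=\ee^{\ii(\xi_1x+\xi_2y)}$, the matrix
$\phi^{-1}B_x\phi-B_x$ is block diagonal. Its Toeplitz blocks are generated by
$-\eta_x[g(\alpha,t+h_1\xi_1)-g(\alpha,t)]$. By \eqref{gbounds} and
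$\alpha-1\leq\alpha/2$, this function has modulus at most
\[
C\tau\big(|\xi_1|\,|t/h_1|^{\alpha-1}+|\xi_1|^\alpha\big)
\leq C\tau(1+\xi_1^2)\big(1+|t/h_1|^{\alpha/2}\big).
\]
For real $\bu$ and $\tau\leq1$, Parseval's identity and the bound
$\Re[-g]\geq c|t|^\alpha$ give
\[
\|(B_x\phi-\phi B_x)\bu\|
\leq C\tau(1+\xi_1^2)\big(\|\bu\|^2+\tau^{-1}\langle B_x\bu,\bu\rangle\big)^{1/2}
\leq C\sqrt\tau\,(1+\xi_1^2)\|\bu\|_B .
\]
The analogous bound holds for $B_y$. Writing $\chi_l$ as a Fourier integral, we
get $\|(\bA_l\chi_l-\chi_l\bA_l)\bu\|\leq C\sqrt\tau\|\bu\|_B$. Hence
\[
\|\bu\|_B\leq\sum_l\|\chi_l\bu\|_B\leq C\sum_l\|\bA_l\chi_l\bu\|
\leq C\|\bA\bu\|+C\sqrt\tau\|\bu\|_B .
\]
For small $\tau$ the last term is absorbed, and Lemma~\ref{reduction} applies.
\end{proof}

\section{Failure of the Preconditioner at and above the Critical
Contrast}\label{above}

In this section, $m_1$ and $m_2$ are again constant, and
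$\eta=\min\{\eta_x,\eta_y\}$. We study the limit $\eta\to\infty$. It includes the
usual refinement $\tau\asymp h_1\asymp h_2\to0$ of a second-order scheme.

For $\zeta=(\xi_1,\xi_2)$, let $\cX$ and $\cY$ be the Fourier multipliers on
$\R^2$ with the symbols
\[
-(\ii\xi_1)^\alpha=|\xi_1|^\alpha\ee^{-\ii\theta_\alpha\operatorname{sgn}\xi_1},
\qquad
-(\ii\xi_2)^\beta=|\xi_2|^\beta\ee^{-\ii\theta_\beta\operatorname{sgn}\xi_2}.
\]
They map real functions to real functions. For $m=(d,e)$, write
$\cL_m=d\cX+e\cY$ and let $\ell_m$ be its symbol. We abbreviate
$\cL_j=\cL_{m_j}$ and $\ell_j=\ell_{m_j}$. Note that $\Re\ell_j(\zeta)>0$ for
$\zeta\neq0$. With the dilations
$\delta_R(x,y)=(R^{1/\alpha}x,R^{1/\beta}y)$, we have
$\ell_m(\delta_R\zeta)=R\,\ell_m(\zeta)$.

\subsection{Approximate null functions}

For $\zeta\neq0$ and $\rho\in C_c^\infty(\R^2)$, put
$\phi_R(z)=(\delta_R\zeta)\cdot z$ and $v_R=R^{-1}\rho\,\ee^{\ii\phi_R}$. Then, for
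every $m\in\R^2$,
\begin{equation}\label{packet}
\|\cL_mv_R-\ell_m(\zeta)\rho\,\ee^{\ii\phi_R}\|_{L^2}\to0\qquad(R\to\infty).
\end{equation}
Indeed, by Plancherel's theorem this norm is a constant times the $L^2$ norm of
the function
$\zeta'\mapsto[\ell_m(\zeta+\delta_R^{-1}\zeta')-\ell_m(\zeta)]\hat\rho(\zeta')$,
and dominated convergence applies.

\begin{lemma}\label{null}
Assume $\kappa\geq\kappa_*$, and let $Q=(0,1)^2$ and $\epsilon>0$. There are a
real $u\in C_c^\infty(Q)$ and a partition $Q=Q_1\cup Q_2$ into two finite unions
of squares such that $\|\cX u\|_{L^2(Q)}^2+\|\cY u\|_{L^2(Q)}^2=1$ and
\[
\|\cL_1u\|_{L^2(Q_1)}+\|\cL_2u\|_{L^2(Q_2)}
+\|\cX u\|_{L^2(\R^2\setminus Q)}+\|\cY u\|_{L^2(\R^2\setminus Q)}\leq\epsilon .
\]
\end{lemma}
\begin{proof}
The assumption forces $\alpha+\beta<3$. For $\xi_1>0>\xi_2$, put $a=\xi_1^\alpha$
and $b=|\xi_2|^\beta$. Then
\[
\Re\big[\ell_1(\zeta)\overline{\ell_2(\zeta)}\big]
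=d_1d_2a^2+e_1e_2b^2-\varsigma(d_1e_2+d_2e_1)ab .
\]
This is positive for small $b/a$, and it equals $2\gamma d_1d_2a^2\leq0$ when
$d_1d_2a^2=e_1e_2b^2$. So we can fix $\zeta$ at which it vanishes. The arguments
of $\ell_1(\zeta)$ and $\ell_2(\zeta)$ then differ by $\pm\pi/2$.

For real $u\in C_c^\infty(\R^2)$, put $F_j=\cL_ju/|\ell_j(\zeta)|$ and
\[
\cJ(u)=\int_{\R^2}|F_1F_2|,\qquad \cN(u)=\int_{\R^2}(F_1^2+F_2^2),\qquad
c_0=\inf_{u\neq0}\frac{\cJ(u)}{\cN(u)} .
\]
We claim that $c_0=0$. Take a real $\rho\in C_c^\infty(\R^2)$ and apply
$\cJ\geq c_0\cN$ to $u+\Re v_R$. By \eqref{packet}, this changes $F_j$ into
$F_j+\rho\cos(\phi_R+\arg\ell_j(\zeta))$, up to an error that tends to zero in
$L^2$.

If $\Phi(z,t)$ is continuous and $2\pi$-periodic in $t$, then the integral of
$\Phi(z,\phi_R(z))$ over the support of $\rho$ tends to the integral of the
$t$-average of $\Phi$. This follows from the Riemann--Lebesgue lemma, after
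approximating $\Phi$ uniformly by trigonometric polynomials in $t$. Letting
$R\to\infty$, we therefore obtain
\begin{equation}\label{step}
\int_{\R^2}\frac1{2\pi}\int_0^{2\pi}|F_1+\rho\cos t|\,|F_2+\rho\sin t|\,dt\,dz
\geq c_0\big(\cN(u)+\|\rho\|_{L^2}^2\big).
\end{equation}
Both sides are continuous in $\rho\in L^2$, so \eqref{step} holds for
$\rho=\min\{|F_1|,|F_2|\}$. For this choice, neither $F_1+\rho\cos t$ nor
$F_2+\rho\sin t$ changes sign as $t$ varies. Since $\cos t$, $\sin t$ and
$\cos t\sin t$ have mean zero, the left side of \eqref{step} equals $\cJ(u)$.
Moreover,
\[
c_0\cN(u)\leq\cJ(u)=\int_{\R^2}\rho\max\{|F_1|,|F_2|\}
\leq\|\rho\|_{L^2}\,\cN(u)^{1/2}.
\]
Thus \eqref{step} gives $\cJ(u)\geq c_0(1+c_0^2)\cN(u)$ for every $u$. By the
definition of $c_0$, this forces $c_0=0$.

Since $\min\{F_1^2,F_2^2\}\leq|F_1F_2|$, the quotient
\[
\int_{\R^2}\min\{|\cL_1u|^2,|\cL_2u|^2\}\Big/\int_{\R^2}(|\cX u|^2+|\cY u|^2)
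\]
can be made arbitrarily small. It is unchanged when $u$ is replaced by
$u(\delta_R(z-z_Q))$, where $z_Q$ is the centre of $Q$. For large $R$, this
function is supported in $Q$, and an arbitrarily small fraction of the
denominator comes from $\R^2\setminus Q$. Finally, cut $Q$ into small squares.
Put a square into $Q_1$ if $|\cL_1u|\leq|\cL_2u|$ at its centre, and into $Q_2$
otherwise. Uniform continuity of $\cL_ju$ and a normalization of $u$ complete the
proof.
\end{proof}

Next we transfer such functions to the grid. Consider a rectangular lattice in
$\R^2$ with spacings $k_1,k_2$. Let $\Pi f$ be the function that equals, on each
cell, the value of $f$ at the lower left corner. Thus $\|\Pi f\|_{L^2}^2$ is
$k_1k_2$ times the sum of $|f|^2$ over the lattice. For smooth $f\in H^2(\R^2)$,
\begin{equation}\label{sampling}
\|\Pi f-f\|_{L^2}\leq k_1\|f_x\|_{L^2}+k_2\|f_y\|_{L^2}+k_1k_2\|f_{xy}\|_{L^2}.
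\end{equation}
To see this, factor $\Pi=\Pi_x\Pi_y$ into one-dimensional operators, write
$\Pi-I=(\Pi_x-I)+(\Pi_y-I)+(\Pi_x-I)(\Pi_y-I)$, and use
$\|(\Pi_x-I)f\|_{L^2}\leq k_1\|f_x\|_{L^2}$ and its analogue in $y$.

Let $\cX_ku(x,y)=-k^{-\alpha}\sum_lw_l^{(\alpha)}u(x-(l-1)k,y)$, and define $\cY_k$
likewise. The symbol of $\cX_k$ is $-k^{-\alpha}g(\alpha,k\xi_1)$. By
\eqref{gbounds}, it differs from that of $\cX$ by at most $Ck|\xi_1|^{\alpha+1}$.

\begin{lemma}\label{transfer}
Consider a sequence of meshes with $\eta\to\infty$. For each mesh, let
$\varepsilon$ be the integer power of $2$ with
$\varepsilon\leq\tau\eta^{-1/2}<2\varepsilon$, so that $\varepsilon\to0$. Let
$z_0+\delta_\varepsilon Q\subset\Omega$, where $z_0$ may depend on the mesh, and
put $k_1=h_1\varepsilon^{-1/\alpha}$ and $k_2=h_2\varepsilon^{-1/\beta}$. Denote
by $[f]$ the vector of the grid values of
$\sqrt{k_1k_2}\,f(\delta_\varepsilon^{-1}(z-z_0))$. Then, for fixed
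$u\in C_c^\infty(Q)$, the vectors $\bu=(2\varepsilon/\tau)[u]$ satisfy
\[
\|\bu\|\to0,\qquad\|B_x\bu-[\cX u]\|\to0,\qquad\|B_y\bu-[\cY u]\|\to0 .
\]
If $f\in H^2(\R^2)$ is smooth and $S\subset Q$ is a finite union of squares, then
\[
\|[1_Sf]\|\to\|f\|_{L^2(S)},\qquad
\limsup\|[1_{\R^2\setminus Q}f]\|\leq\|f\|_{L^2(\R^2\setminus Q)} .
\]
\end{lemma}
\begin{proof}
We have $\varepsilon/\tau\leq\eta^{-1/2}$ and
$k_1^\alpha,k_2^\beta\leq\eta^{-1/2}$, so these numbers tend to zero. The
rescaled grid is part of a lattice with spacings $k_1,k_2$, and it contains all
points of that lattice in $Q$. By \eqref{sampling}, $\Pi f\to f$ in $L^2$. Also
$\Pi1_S\to1_S$ almost everywhere, including for $S=Q$. This proves the last two
assertions and shows that $\|\bu\|\to0$.

Since $u$ is supported in $Q$, we have exactly $B_x\bu=[\cX_{k_1}u]$. The bound
on the symbols gives $\cX_{k_1}u\to\cX u$ in $H^2(\R^2)$, so \eqref{sampling}
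yields $\|[\cX_{k_1}u-\cX u]\|\to0$. The proof for $B_y$ is the same.
\end{proof}

\subsection{A medium on which the preconditioner fails}

\begin{theorem}\label{negative}
Assume that the contrast of $m_1,m_2$ satisfies $\kappa\geq\kappa_*$. There is a
two-phase medium, independent of the mesh and piecewise constant on rectangles
that accumulate only at one corner of $\Omega$, such that along every sequence of
meshes with $\eta\to\infty$,
\begin{description}
\item[(i)] $\cond(\bA\bP^{-1})\to\infty$,
\item[(ii)] $\sup\{\|\br_k\|/\|\br_0\|:\ 0\neq\br_0\in\R^{M_1M_2}\}\to1$ for
every fixed $k\geq1$.
\end{description}
\end{theorem}
\begin{proof}
For each integer $p\geq1$, let $u_p$ and a partition of $Q$ be given by
Lemma~\ref{null} with $\epsilon=1/p$. For every pair $(p,n)$ with
$n\geq\max\{p,n_0\}$, take a copy of $\delta_{2^{-n}}Q$, and put $m_j$ on the
image of the set $Q_j$ of the $p$-th partition. The total width of the copies is
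$\sum_{n\geq n_0}n2^{-n/\alpha}$. For large $n_0$, they therefore fit side by side
along the lower edge of the lower left quarter of $\Omega$, accumulating only at
$(x_L,y_L)$. Put $m_2$ on the right half of $\Omega$ and $m_1$ on what remains.

\emph{Proof of} (i). Fix $p$. Eventually the medium contains a copy of the $p$-th
partition at the scale $\varepsilon$ of Lemma~\ref{transfer}. Apply that lemma to
$u_p$ on this copy. Up to an error of vanishing norm, $\bA\bu$ equals
$[\cL_ju_p]$ on the image of $Q_j$, and it is bounded entrywise by
$C(|[\cX u_p]|+|[\cY u_p]|)$ outside the copy. Hence
\begin{equation}\label{badvectors}
\limsup\|\bA\bu\|\leq C/p,\qquad
\liminf\big(\|B_x\bu\|^2+\|B_y\bu\|^2\big)\geq1,\qquad\|\bu\|\to0,
\end{equation}
with $C$ independent of $p$. By Lemma~\ref{reduction}, $\sigma_{\min}(\bK)\to0$
and $\cond(\bK)\to\infty$.

\emph{Proof of} (ii). It suffices to consider subsequences along which
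$(\bar d,\bar e)$ converges to some $\bar m$. Since $\kappa>1$, one of the phases,
say $m_j$, is not parallel to $\bar m$. The function $\ell_j/\ell_{\bar m}$ is
continuous and nonzero on $\R^2\setminus\{0\}$, and it has different values on
the two axes. So it takes infinitely many values.

Let $\lambda=\ell_j(\zeta)/\ell_{\bar m}(\zeta)$ be one of them. Take
$0\neq\rho\in C_c^\infty(Q)$, and apply Lemma~\ref{transfer} to $v_R$ on a
rectangle contained in the phase $m_j$. Then
\[
\limsup\|(\bA-\lambda\bP)\bu\|\leq\|(\cL_j-\lambda\cL_{\bar m})v_R\|_{L^2}
+C\|\cX v_R\|_{L^2(\R^2\setminus Q)}+C\|\cY v_R\|_{L^2(\R^2\setminus Q)} .
\]
By \eqref{packet}, the right side tends to zero as $R\to\infty$, while
$\liminf\|\bu\|_B$ stays bounded below. Thus $\sigma_{\min}(\bK-\lambda I)\to0$.

Fix $k$ distinct such values $\lambda_1,\dots,\lambda_k$. Choose complex unit
vectors $\bz_i$ with $\|(\bK-\lambda_iI)\bz_i\|\to0$, and put $\bz=\sum_i\bz_i$.
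For a vector $\bv$, let $V(\bv)=[\bK\bv,\dots,\bK^k\bv]$. We claim that eventually
\begin{equation}\label{krylov}
\sigma_{\min}(V(\bz))\geq c .
\end{equation}
Let $q(t)=\sum_{l=1}^ka_lt^l$ with $\sum_l|a_l|^2=1$. Since the $\lambda_i$ are
distinct and nonzero, $\max_i|q(\lambda_i)|\geq c$. If $L_i$ are the Lagrange
polynomials of these points, then $\|L_i(\bK)\|\leq C$ and
$\|L_i(\bK)q(\bK)\bz-q(\lambda_i)\bz_i\|\to0$, uniformly in $q$. Hence
$\|q(\bK)\bz\|\geq c$ eventually, which is \eqref{krylov}.

Let $\by$ be a real unit vector with $\|\bK^T\by\|=\sigma_{\min}(\bK)\to0$, and fix
$0<\epsilon<1/(2k)$. Let $W(s,t)$ be the exterior product of the columns of
$V(\by+s\Re\bz+t\Im\bz)$. Its norm is the product of the singular values of that
matrix. It is a vector-valued polynomial of degree at most $k$ in $(s,t)$. Its
homogeneous part of degree $k$, evaluated at $(1,\ii)$, is the exterior product
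of the columns of $V(\bz)$, whose norm is bounded below by \eqref{krylov}.

The coefficients of $W$ are fixed linear combinations of its values on a fixed
finite grid in $[0,\epsilon]^2$. So for each mesh there is
$(s,t)\in[0,\epsilon]^2$ with $\|W(s,t)\|\geq c_\epsilon>0$. Put
$\br_0=\by+s\Re\bz+t\Im\bz$. Then $\|\br_0-\by\|\leq2k\epsilon$. The matrices
$V(\br_0)$ are bounded, so $\sigma_{\min}(V(\br_0))$ is bounded below as well.

Now $\br_k=\br_0-V(\br_0)\mathbf a$, where $V(\br_0)\mathbf a$ is an orthogonal
projection of $\br_0$. Therefore $\mathbf a$ is bounded. Since
$\|\by^TV(\br_0)\|\to0$, we get
\[
\|\br_k\|\geq\by^T\br_k\geq1-2k\epsilon-o(1),\qquad\|\br_0\|\leq1+2k\epsilon .
\]
As $\epsilon$ is arbitrarily small and always $\|\br_k\|\leq\|\br_0\|$, (ii)
follows.
\end{proof}

Call $\bP$ \emph{robust} for a class of coefficients if
$\sup_{N,M_1,M_2}\cond(\bA\bP^{-1})<\infty$ for every member of the class.
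Theorems~\ref{positive} and~\ref{negative} give the following characterizations.

\begin{corollary}\label{sharp}\mbox{}
\begin{description}
\item[(i)] $\bP$ is robust for the two-phase media with values $m_1,m_2$ if and
only if $\kappa<\kappa_*$. If $\alpha+\beta<3$ and $d_1$ varies with
$d_2,e_1,e_2$ fixed, then the supremum of $\cond(\bA\bP^{-1})$ over all meshes and
all such media is of exact order $(\kappa_*-\kappa)^{-1}$ as
$\kappa\uparrow\kappa_*$.
\item[(ii)] Let $0<d_-\leq d_+$ and $0<e_-\leq e_+$. Assume that
\[
\alpha+\beta\leq1+\frac4\pi\arctan3=2.590\ldots\qquad\text{or}\qquad
\Big(\frac{d_+}{d_-}-1\Big)\Big(\frac{e_+}{e_-}-1\Big)\leq4 .
\]
Then $\bP$ is robust for the class of all coefficients with $d_-\leq d\leq d_+$
and $e_-\leq e\leq e_+$ if and only if $d_+e_+/(d_-e_-)<\kappa_*$.
\item[(iii)] Let $0<r_-\leq r_+$, and replace $\bA,\bP$ by the steady-state
matrices $\bA_0=DB_x+EB_y$ and $\bP_0=\bar dB_x+\bar eB_y$. For any
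$\alpha,\beta\in(1,2)$, $\bP_0$ is robust for the class of all bounded, uniformly
positive coefficients with $r_-\leq d/e\leq r_+$ if and only if
$r_+/r_-<\kappa_*$.
\end{description}
\end{corollary}
\begin{proof}
(i) Only the order of growth remains to be proven. The upper bound follows from
$\gamma\asymp\kappa_*-\kappa$. For the lower bound, take the arrangement of
Theorem~\ref{negative} for the critical value of $d_1$. Lowering $d_1$ changes
$\bA\bu$ by at most $C(\kappa_*-\kappa)\|\bu\|_B$, and Lemma~\ref{reduction}
applies.

(ii) Take $m_1=(d_+,e_-)$ and $m_2=(d_-,e_+)$. With $a=d_+/d_-$ and $b=e_+/e_-$,
their contrast is $ab$. Necessity follows from Theorem~\ref{negative}.

Conversely, let $ab<\kappa_*$. We may assume $ab>1$. The first alternative in
(ii) means $\kappa_*\leq9$, and then $(a-1)(b-1)\leq(\sqrt{ab}-1)^2\leq4$. So the
second alternative holds in either case. The corners $(d_-,e_-)$ and $(d_+,e_+)$
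equal $sm_1+tm_2$ with
\[
(s,t)=\frac{(b-1,\ a-1)}{ab-1}\qquad\text{and}\qquad
(s,t)=\frac{(b(a-1),\ a(b-1))}{ab-1},
\]
respectively. For both corners,
\[
(s+t-1)^2=\frac{(a-1)^2(b-1)^2}{(ab-1)^2}\leq\frac{4(a-1)(b-1)}{(ab-1)^2}\leq4st .
\]
By convexity, $[d_-,d_+]\times[e_-,e_+]\subset\cR(m_1,m_2)$, and
Theorem~\ref{positive} applies.

(iii) Lemma~\ref{reduction} holds for $\bA_0,\bP_0$, with the same proof, when
$\|\bu\|^2$ is dropped from $\|\bu\|_B^2$. Take $m_1=(r_+,1)$ and $m_2=(r_-,1)$.
The coefficients of $E^{-1}\bA_0$ lie on the segment between these points, so
\eqref{test} proves sufficiency. Necessity follows from \eqref{badvectors}.
\end{proof}

\subsection{A straight interface}

The medium in Theorem~\ref{negative} has structure on infinitely many scales. For
equal orders and supercritical contrast, the condition number is already
unbounded for a much simpler medium.

\begin{theorem}\label{straight}
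Assume
\begin{description}
\item[(i)] $\alpha=\beta<3/2$ and $\kappa>\kappa_*$,
\item[(ii)] $\nu=(\nu_1,-\nu_2)$ is the unit vector with $\nu_1,\nu_2>0$ and
$(\nu_1/\nu_2)^{2\alpha}=e_1e_2/(d_1d_2)$,
\item[(iii)] for some $z_0\in\Omega$, we have $(d,e)=m_1$ where
$(z-z_0)\cdot\nu<0$, and $(d,e)=m_2$ elsewhere.
\end{description}
Then, for all $N,M_1,M_2\geq1$, we have $\cond(\bA\bP^{-1})\geq c\,\eta^{\mu}$,
where
\[
\mu=\frac{2\sigma-1}{\alpha(2\sigma+1)},\qquad
\sigma=\frac2\pi\arctan\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\tan\theta_\alpha\Big)
\in\Big(\frac12,1\Big).
\]
\end{theorem}
\begin{proof}
Since $(\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1)=\cot\theta_\alpha$, assumption (i)
gives $1/2<\sigma<1$. By (ii), $\ell_1(\nu)$ is a positive multiple of
$\sqrt\kappa\,\ee^{-\ii\theta_\alpha}+\ee^{\ii\theta_\alpha}$, and $\ell_2(\nu)$ is
a positive multiple of its conjugate. Hence
\begin{equation}\label{jump}
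\arg\ell_2(\pm\nu)-\arg\ell_1(\pm\nu)=\pm\pi\sigma .
\end{equation}
Move the origin to $z_0$. Let $\nu^\perp$ be a unit vector orthogonal to $\nu$,
and put $s=z\cdot\nu$, $t=z\cdot\nu^\perp$, $\zeta_\omega=\omega\nu+\nu^\perp$ and
$\jo=(1+\omega^2)^{1/2}$.

\emph{Step 1: factorization.} The functions $\ell_j$ are $C^1$ and homogeneous of
degree $\alpha$. So $a_j(\omega)=\ell_j(\zeta_\omega)$ has positive real part and
modulus comparable to $\jo^\alpha$. With principal logarithms, define
\[
b(\omega)=\log a_2(\omega)-\log a_1(\omega)-2\ii\sigma\arctan\omega .
\]
On each of the half-lines $\pm\omega\geq1$, this is a $C^1$ function of
$1/|\omega|\in[0,1]$. By \eqref{jump}, its limits at $\pm\infty$ agree. Thus $b$
is a Lipschitz function of the point $(1+\ii\omega)/(1-\ii\omega)$ of the unit
circle, and its Fourier series converges absolutely. Splitting this series gives
$b=b_++b_-$, where $b_+$ and $b_-$ are bounded and analytic in the upper and the
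lower half-plane, respectively. Put
\[
H_1=(1+\ii\omega)^{-\sigma}\ee^{-b_-},\qquad H_2=(1-\ii\omega)^{-\sigma}\ee^{b_+}.
\]
Then $H_2/H_1=a_2/a_1$ and $|H_j|\asymp\jo^{-\sigma}$. Because $\sigma>1/2$, the
functions $H_1$ and $H_2$ belong to the Hardy spaces $H^2$ of the lower and the
upper half-plane. By the Paley--Wiener theorem, the inverse Fourier transform of
$H_1$ vanishes for $s<0$, and that of $H_2$ vanishes for $s>0$.

\emph{Step 2: the test function.} Let $h=\max\{h_1,h_2\}$ and
$R=\tau^{-1/\alpha}\eta^\mu$. Since $\eta=\tau/(2h^\alpha)$ and $\tau\leq T$, we
have for $\eta\geq1$
\begin{equation}\label{balance}
\tau^{-1}R^{-\alpha}+R^{-1}+(Rh)^{\sigma-1/2}\leq C\eta^{-\mu}.
\end{equation}
As $\cond(\bK)\geq1$, we may assume that $\eta$ is large, so that $R\geq1$ and
$Rh\leq1$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near the origin, and
$\psi\in C_c^\infty(-1,1)$ with integral $1$. With
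$\hat\psi(\omega)=\int\psi(s)\ee^{-\ii\omega s}ds$, define
\begin{align*}
u&=R^{1/2-\alpha}\chi\int_\R\frac{H_1(\omega)}{a_1(\omega)}\,
\hat\psi(Rh\omega)\,\ee^{\ii R(\omega s+t)}\,d\omega,\\
f_j&=R^{1/2}\chi\int_\R H_j(\omega)\,\hat\psi(Rh\omega)\,
\ee^{\ii R(\omega s+t)}\,d\omega .
\end{align*}
Let $\cL_j^h=d_j\cX_{h_1}+e_j\cY_{h_2}$, with symbol $\ell_j^h$. Let $\Pi$ refer
to the lattice that contains the grid.

We use the following estimate. Suppose that, for some $\Psi\geq0$,
\begin{equation}\label{majorant}
|\hat f(\zeta)|\leq R^{1/2}\int_\R
\frac{\Psi(\omega)\,d\omega}{(1+Rh\jo)^2\,(1+|\zeta-R\zeta_\omega|)^6}.
\end{equation}
Then, with $\vartheta(\omega)=\min\{1,Rh\jo\}$,
\begin{equation}\label{young}
\|\Pi f\|_{L^2}\leq C\|\Psi\|_{L^2},\qquad
\|\Pi f-f\|_{L^2}\leq C\|\vartheta\Psi\|_{L^2}.
\end{equation}
Indeed, put $\zeta'=\zeta-R\zeta_\omega$. We have
\[
(1+|\zeta'|)^{-4}\leq(1+|\zeta\cdot\nu-R\omega|)^{-2}(1+|\zeta\cdot\nu^\perp-R|)^{-2},
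\]
so Young's inequality in the variable $\zeta\cdot\nu$ gives
$\|f\|_{L^2}\leq C\|\Psi\|_{L^2}$. Since $|\zeta|\leq R\jo(1+|\zeta'|)$, the same
argument bounds the $L^2$ norm of $(h|\zeta|+h^2|\zeta|^2)\hat f$ by
$C\|\vartheta\Psi\|_{L^2}$. Now \eqref{sampling} gives \eqref{young}.

The functions $\hat\chi$ and $\hat\psi$ decay rapidly. So \eqref{majorant} holds
for $u$ with $\Psi=CR^{-\alpha}\jo^{-\alpha-\sigma}$, and for $f_j$ with
$\Psi=C\jo^{-\sigma}$. Because $H_1/a_1=H_2/a_2$, the Fourier transform of
$\cL_j^hu-f_j$ is
\[
R^{1/2}\int_\R\frac{H_j(\omega)}{a_j(\omega)}
\big[R^{-\alpha}\ell_j^h(\zeta)-a_j(\omega)\big]\,
\hat\psi(Rh\omega)\,\hat\chi(\zeta')\,d\omega .
\]
We have $|\ell_j^h(\zeta)-\ell_j(\zeta)|\leq Ch|\zeta|^{\alpha+1}$ and
$|\nabla\ell_j(\zeta)|\leq C|\zeta|^{\alpha-1}$. Hence the square bracket has
modulus at most $C\jo^\alpha(Rh\jo+R^{-1})(1+|\zeta'|)^3$, and \eqref{majorant}
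holds for $\cL_j^hu-f_j$ with $\Psi=C\jo^{-\sigma}(\vartheta+R^{-1})$. Since
$\|\vartheta\jo^{-\sigma}\|_{L^2}\leq C(Rh)^{\sigma-1/2}$, we conclude from
\eqref{balance} and \eqref{young} that
\begin{equation}\label{errors}
\tau^{-1}\|\Pi u\|_{L^2}+\|\Pi(\cL_j^hu-f_j)\|_{L^2}+\|\Pi f_j-f_j\|_{L^2}
\leq C\eta^{-\mu}.
\end{equation}

\emph{Step 3: conclusion.} Let $\bu$ be the vector of the grid values of
$2\tau^{-1}\sqrt{h_1h_2}\,u$. Since $u$ is supported in $\Omega$, the entries of
$\bA\bu$ in the phase $m_j$ are the values of
$\sqrt{h_1h_2}\,(2\tau^{-1}u+\cL_j^hu)$.

The factor $\hat\psi(Rh\omega)$ acts as a convolution in $s$ with a kernel
supported in $[-h,h]$. By Step 1, $f_j$ therefore vanishes in the phase $m_j$
outside the strip $|s|\leq h$. Moreover $|f_j|\leq CR^{1/2}(Rh)^{\sigma-1}$,
because $\sigma<1$. The cells of the grid points in the strip have total area at
most $Ch$. Hence $h_1h_2\sum|f_j|^2\leq C(Rh)^{2\sigma-1}$, where the sum is over
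the grid points in the phase $m_j$. With \eqref{balance} and \eqref{errors}, this
gives $\|\bA\bu\|\leq C\eta^{-\mu}$.

On the other hand, $R\to\infty$ and $H_1\hat\psi(Rh\,\cdot)\to H_1\neq0$ in $L^2$
as $\eta\to\infty$. Since $\chi=1$ near the origin, $\|f_1\|_{L^2}\geq c$ for
large $\eta$. As $f_1$ is supported in $\Omega$, \eqref{errors} gives
$\|(d_1B_x+e_1B_y)\bu\|\geq c$, and so $\|\bu\|_B\geq c$. Lemma~\ref{reduction}
completes the proof.
\end{proof}

\section{Examples}\label{examples}

In this section, the results are applied to concrete coefficients. The
conclusions are consequences of the theorems, and no computed iteration counts are
reported. Some rounded values of the critical contrast are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
\hline
$\alpha+\beta$&2.1&2.2&2.4&2.5&2.6&2.8&2.9&$\geq3$\\
\hline
$\kappa_*$&1.371&1.894&3.852&5.828&9.472&39.86&161.4&$\infty$\\
\hline
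\end{tabular}
\end{center}

\begin{example}
The two-dimensional experiment in \cite{LLNSV} uses $\Omega=(0,2)^2$ and
\[
d=x^2+y^2+20,\qquad e=\phi(x)+\phi(y),\qquad\phi(x)=\sin\frac{\pi(x+4)}{24}.
\]
These coefficients are not proportional, so \cite[Theorem 3.3]{LLNSV} does not
apply. By concavity, $0.5+0.1x\leq\phi(x)\leq0.5+0.12x$ on $[0,2]$, which gives
$17\phi(x)\leq x^2+10\leq20\phi(x)$. Hence $17e\leq d\leq20e$ and
$1\leq e\leq\sqrt2$.

Take $m_1=(21,1)$ and $m_2=(16,1)$. Then $(d,e)=sm_1+tm_2$ with $s=(d-16e)/5$ and
$t=(21e-d)/5$, and
\[
(s+t-1)^2=(e-1)^2<\tfrac{16}{25}\leq4st .
\]
The contrast is $21/16$, which is less than $\kappa_*$ whenever
$\alpha+\beta\geq2.1$. So Theorem~\ref{positive} proves mesh-independent
convergence of right-preconditioned GMRES, with $\bP^{-1}$ applied exactly, for
every pair of orders tested in \cite{LLNSV}.
\end{example}

\begin{example}
Let $\Omega=(0,1)^2$ and $\alpha=\beta=1.1$. The phases $(4,3)$ and $(3,4)$ have
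contrast $16/9<\kappa_*$. Thus the condition number and the iteration count are
bounded uniformly over all meshes and all arrangements of these phases.

The phases $(3,2)$ and $(2,3)$ have contrast $9/4>\kappa_*$. If $(d,e)=(3,2)$ for
$x<y$ and $(d,e)=(2,3)$ for $x\geq y$, then Theorem~\ref{straight} gives
$\cond(\bA\bP^{-1})\geq c\,\eta^\mu$ with $\mu\approx0.06$. This guaranteed growth
is slow, and it need not be visible on moderate grids.
\end{example}

\section{Concluding remarks}\label{conclusion}

We have determined how far the two diffusion coefficients of the OSFDE may depart
from proportionality before the Toeplitz preconditioner loses its mesh
independence, in the classes of coefficients listed in Corollary~\ref{sharp}. The
answer is the critical contrast \eqref{kappa}, which depends only on
$\alpha+\beta$ and is finite exactly when $\alpha+\beta<3$. For two-phase media,
the same number separates mesh-independent convergence of GMRES from worst-case
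stagnation.

All statements concern right preconditioning and the Euclidean norm. For the
time-dependent problem, we have not characterized robustness for arbitrary sets of
coefficient values; the bounds require the region $\cR$ or the local assumptions
of Theorem~\ref{local}. The exponent in Theorem~\ref{straight} is a lower bound
and is not claimed to be optimal.

\begin{thebibliography}{99}

\bibitem{AFS} K. Astala, D. Faraco, L. Sz\'ekelyhidi Jr.: Convex integration and
the $L^p$ theory of elliptic equations. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)
\textbf{7}, 1--50 (2008)

\bibitem{Bourgain} J. Bourgain: Some remarks on Banach spaces in which martingale
difference sequences are unconditional. Ark. Mat. \textbf{21}, 163--168 (1983)

\bibitem{Eskin} G. I. Eskin: Boundary Value Problems for Elliptic
Pseudodifferential Equations. American Mathematical Society, Providence (1981)

\bibitem{GMS} S. Geiss, S. Montgomery-Smith, E. Saksman: On singular integral and
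martingale transforms. Trans. Amer. Math. Soc. \textbf{362}, 553--575 (2010)

\bibitem{Khan} M. F. Khan, A. Ilyas, R. Krause, S. Serra-Capizzano,
C. Tablino-Possio: Structure-preserving preconditioning of discrete
space-fractional diffusion equations with variable coefficient and
$\theta$-method. arXiv:2603.15122 (2026)

\bibitem{LiHon} C. Li, S. Hon: Multilevel Tau preconditioners for symmetrized
multilevel Toeplitz systems with applications to solving space fractional
diffusion equations. arXiv:2407.19386 (2024)

\bibitem{LLNSV} X.-L. Lin, P. Lyu, M. K. Ng, H.-W. Sun, S. Vong: An efficient
second-order convergent scheme for one-side space fractional diffusion equations
with variable coefficients. arXiv:1902.08363 (2019)

\bibitem{LinNg} X.-L. Lin, M. K. Ng: A $\tau$-preconditioner for space fractional
diffusion equation with non-separable variable coefficients. arXiv:2404.11390
(2024)

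\bibitem{Muller} M. E. Muller: Some continuous Monte Carlo methods for the
Dirichlet problem. Ann. Math. Statist. \textbf{27}, 569--589 (1956)

\bibitem{NRT} N. M. Nachtigal, S. C. Reddy, L. N. Trefethen: How fast are
nonsymmetric matrix iterations? SIAM J. Matrix Anal. Appl. \textbf{13}, 778--795
(1992)

\bibitem{She} Z.-H. She, X. Zhang, X.-M. Gu, S. Serra-Capizzano: On
$\tau$-preconditioners for a quasi-compact difference scheme to Riesz fractional
diffusion equations with variable coefficients. arXiv:2404.10221 (2024)

\bibitem{Talenti} G. Talenti: Equazioni lineari ellittiche in due variabili.
Matematiche (Catania) \textbf{21}, 339--376 (1966)

\bibitem{TZD} W. Tian, H. Zhou, W. Deng: A class of second order difference
approximations for solving space fractional diffusion equations. Math. Comp.
\textbf{84}, 1703--1727 (2015)

\bibitem{VongLyu} S. Vong, P. Lyu: On a second order scheme for space fractional
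diffusion equations with variable coefficients. Appl. Numer. Math. \textbf{137},
34--48 (2019)

\bibitem{Williams} J. P. Williams: Spectra of products and numerical ranges.
J. Math. Anal. Appl. \textbf{17}, 214--220 (1967)

\end{thebibliography}

\end{document}
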